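# Universal Mechanisms for Inferential Privacy with Many-Valued Secrets

Claude

*Autonomous unpublished manuscript*

## Abstract

A data holder wants to inform the public about a binary state while protecting a correlated secret. Under $\varepsilon$-inferential privacy, a single mechanism is known to be optimal for all users when $\varepsilon=0$ or when the secret is binary. For secrets with more values, the existing algorithm serves one utility function at a time and runs in exponential time. We determine what one mechanism can guarantee for a secret with any number of values. First, an explicit $2\varepsilon$-private mechanism is at least as informative, in the Blackwell order, as every $\varepsilon$-private mechanism. Second, an explicit $\varepsilon$-private mechanism gives every user a fraction $\min\{e^\varepsilon/(2e^\varepsilon-1),\,(e^\varepsilon+1)/(e^\varepsilon+2)\}>1/2$ of the value of the best mechanism designed for that user. Both constants are optimal for every $\varepsilon>0$, already for a three-valued secret. Finally, a single linear program of cubic size finds an exactly optimal mechanism for any given convex utility.

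## 1 Introduction

Labels, forecasts and risk scores are often released to many users at once. A release can expose information that it never mentions, because the quantity it describes is correlated with a sensitive one. *Inferential privacy* limits this exposure: no released signal may change the odds between two values of the secret by more than a factor $e^\varepsilon$ (Kifer and Machanavajjhala, 2014; Ghosh and Kleinberg, 2017). When the secret is a demographic group, the same inequality is a ratio form of demographic parity (Foulds et al., 2020).

Users of a release face different decisions, and the data holder rarely knows their losses. Issuing a separate signal to each user is unsafe, since the signals can be pooled. One therefore wants a *universal* mechanism, which serves all users simultaneously. In differential privacy, universally optimal mechanisms exist for counting queries (Ghosh et al., 2012), but not for several simple generalizations (Brenner and Nissim, 2014).

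For inferential privacy with a binary state, two cases are understood. He et al. (2022) found a universally optimal mechanism for $\varepsilon=0$; see also Strack and Yang (2024). Wang et al. (2024) found one for every $\varepsilon$ when the secret is binary. For a secret with $M$ values, Wang et al. describe the geometry of undominated mechanisms, and they optimize a given utility by an enumeration whose size is exponential in $M$.

This leaves two questions open for $M\ge3$. How well can one mechanism serve all users? Can the exact optimum for a general utility be found in polynomial time? We answer both. Table 1 compares the results, and Appendix A discusses further work.

| | He et al. (2022) | Wang et al. (2024) | This paper |
|---|---|---|---|
| Privacy budget | $\varepsilon=0$ | any $\varepsilon$ | any $\varepsilon>0$ |
| One mechanism for all utilities | optimal, any $M$ | optimal, $M=2$ | sharp guarantees, any $M$ |
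| Optimum for a given utility, any $M$ | closed form | exponential enumeration | one LP with $O(M^3)$ variables |

*Table 1: Results on inferentially private disclosure of a binary state.*

The paper makes three contributions.

- We construct a $2\varepsilon$-private mechanism that dominates all $\varepsilon$-private mechanisms. No budget below $2\varepsilon$ suffices in general.
- We find the exact fraction of the optimal value that one $\varepsilon$-private mechanism can guarantee to all users. The mechanism that attains it does not depend on the prior of the secret.
- We give a polynomial-size linear program for the exact optimum, and we extend polynomial solvability to any fixed number of states.

## 2 Background and Notation

### 2.1 Signals and Their Value

Let $Y\in\{0,1\}$ be the state and $S\in[M]=\{1,\dots,M\}$ the secret. Write
$$\pi_s=P(S=s)>0,\qquad q_s=P(Y=1\mid S=s),\qquad \mu=P(Y=1),$$
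and order the secrets so that $q_1\le\dots\le q_M$. For $v\in\mathbb R^M$, let $\langle v\rangle=\sum_s\pi_sv_s$. Operations on vectors are coordinatewise. For $a\le b$, let $\operatorname{clip}(v;a,b)=\min\{b,\max\{a,v\}\}$.

A *mechanism* is the conditional law of a finite-valued signal $T$ given $(S,Y)$. A user who sees $T$ holds the posterior $p_T=P(Y=1\mid T)$. The best expected payoff in a decision problem is a convex function of this posterior.

**Definition 1 (Value of Information).** A *utility* is a continuous convex function $u:[0,1]\to\mathbb R$. The value of $T$ is
$$V_u(T)=\mathbb E\,u(p_T)-u(\mu).$$
For $\theta\in(0,1)$, we write $V_\theta$ when $u(p)=(p-\theta)_+$.

The utility $(p-\theta)_+$ corresponds to cost-sensitive classification, and negative entropy gives mutual information. We say that $T$ *dominates* $T'$ if $V_u(T)\ge V_u(T')$ for all $u$. Equivalently, a randomized post-processing of $T$ has the same joint law with $Y$ as $T'$ (Blackwell, 1953).

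### 2.2 Private Disclosure

Throughout, $\varepsilon>0$ and $r=e^\varepsilon$.

**Definition 2 (Inferential Privacy).** A mechanism is *$\varepsilon$-private* if
$$P(T=t\mid S=s)\le r\,P(T=t\mid S=s')\quad\text{for all }t,s,s'.$$
We let $\mathrm{OPT}_\varepsilon(u)$ be the supremum of $V_u$ over such mechanisms.

**Definition 3 (Information Privacy)** (du Pin Calmon and Fawaz, 2012). A mechanism is *$\varepsilon$-information-private* if
$$P(T=t)/r\le P(T=t\mid S=s)\le r\,P(T=t)\quad\text{for all }t,s.$$

Definition 2 compares two secrets, while Definition 3 compares each secret with the population. An $\varepsilon$-private mechanism is $\varepsilon$-information-private, and an $\varepsilon$-information-private mechanism is $2\varepsilon$-private.

**Definition 4 (Universality).** A mechanism $T$ is *$(\rho,\varepsilon)$-universal* if $V_u(T)\ge\rho\,\mathrm{OPT}_\varepsilon(u)$ for every utility $u$.

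In particular, a $(1,\varepsilon)$-universal mechanism dominates every $\varepsilon$-private mechanism.

## 3 Private Tests and Selection Rates

We first reduce the problem to the geometry of selection rates. Appendix C contains the proofs of all results in the main text.

### 3.1 A Single Test

A *test based on $T$* is a randomized function $D\in\{0,1\}$ of $T$. Its true and false positive masses are $P(D=1,Y=1)$ and $P(D=1,Y=0)$.

**Lemma 1.** For every mechanism $T$ and $\theta\in(0,1)$,
$$V_\theta(T)=\max_D\big\{(1-\theta)P(D=1,Y=1)-\theta P(D=1,Y=0)\big\}-(\mu-\theta)_+, \tag{1}$$
where $D$ ranges over tests based on $T$. If $V_\theta(T)\ge\rho V_\theta(T')$ for all $\theta$, then $V_u(T)\ge\rho V_u(T')$ for all $u$.

Ratio constraints on a test and on its complement are linear in the selection rates $c_s=P(D=1\mid S=s)$. This linearization is used for fair classification by Menon and Williamson (2018) with two groups and by Yang et al. (2025) with many. Here it confines the rates to a window $[a,b(a)]$, where
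$$b(a)=\min\{ra,\;1-(1-a)/r\},\qquad a\in[0,1].$$
The two branches meet at $a_0=1/(r+1)$, where $b$ equals $b_0=r/(r+1)$.

To realize given rates, we use the rank variable of He et al. (2022) and Strack and Yang (2024). Given $S=s$, draw $U$ uniformly from $[0,q_s]$ if $Y=1$ and from $(q_s,1]$ if $Y=0$. Then $U$ is uniform on $[0,1]$ and independent of $S$. For $c\in[0,1]^M$, the signal $\mathbb 1[U\le c_S]$ has selection rates $c$. Its true and false positive masses are
$$\operatorname{tp}(c)=\langle\min\{q,c\}\rangle,\qquad \operatorname{fp}(c)=\langle(c-q)_+\rangle .$$

The *clipped test* with parameter $a$ uses $c=\operatorname{clip}(q;a,b(a))$. Its two masses and its overall selection rate are
$$\mathrm{TP}(a)=\langle\min\{q,b(a)\}\rangle,\qquad \mathrm{FP}(a)=\langle(a-q)_+\rangle,\qquad \sigma(a)=\mathrm{TP}(a)+\mathrm{FP}(a).$$

**Lemma 2 (Bayes-Optimal Private Tests).** Every clipped test is $\varepsilon$-private. For every test based on an $\varepsilon$-private signal, there is an $a\in[0,1]$ such that its true positive mass is at most $\mathrm{TP}(a)$ and its false positive mass is at least $\mathrm{FP}(a)$.

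### 3.2 Nested Tests

A *path* is a continuous, piecewise linear, coordinatewise nondecreasing curve from $\mathbf 0$ to $\mathbf 1$ in $[0,1]^M$ with finitely many segments. Cut it at its corners and, for each $s$, at the first point where coordinate $s$ equals $q_s$. This gives distinct points $\mathbf 0=c^0\le\dots\le c^N=\mathbf 1$. The *mechanism of the path* releases the index $t$ with $c^{t-1}_S<U\le c^t_S$.

**Lemma 3.** The mechanism of a path satisfies $P(T=t\mid S=s)=c^t_s-c^{t-1}_s$. For every point $c$ on the path, some test based on $T$ has true positive mass $\operatorname{tp}(c)$ and false positive mass $\operatorname{fp}(c)$.

Privacy therefore restricts the direction of a path: no coordinate may move more than $r$ times as fast as another. The clipped tests do form a path as $a$ increases. However, its coordinates inside the window stand still while the others move, so in general it meets no finite privacy budget. We need different paths that compete with it.

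## 4 Universal Private Mechanisms

### 4.1 Full Value at Twice the Budget

The first mechanism uses a path with one corner. Merge secrets with equal $q_s$, giving them the same coordinate, so that $q_1<\dots<q_M$. Set $\sigma_0=\sigma(a_0)\in[a_0,b_0]$ and $m_k=\sum_{s\le k}\pi_sq_s$, with $m_0=0$. Define
$$\Gamma(m)=\sigma_0\inf_{0<a\le a_0}\frac{m+\mathrm{FP}(a)}{\sigma(a)},\qquad y_1=\frac{\Gamma(m_1)}{\pi_1},\qquad y_k=\frac{\Gamma(m_k)-\Gamma(m_{k-1})}{\pi_k}\quad(k\ge2). \tag{2}$$
Apply the same construction to the flipped instance, in which $q$ is replaced by $1-q$ and the order of the secrets is reversed. Call the result $y'$, indexed by the original secrets, and put
$$x=y-y'+1-q. \tag{3}$$

**Theorem 1 (Dominance at Twice the Budget).** For every instance and every $\varepsilon>0$, the vector $x$ lies in $(0,1)^M$. The mechanism of the two-segment path $\mathbf 0\to x\to\mathbf 1$ has at most $M+2$ signals, and:

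1. it is $\varepsilon$-information-private, and hence $2\varepsilon$-private;
2. it dominates every $\varepsilon$-private mechanism.

Thus one release gives each user everything that an $\varepsilon$-private release designed for that user could give. The posterior probability of each secret still stays within a factor $e^\varepsilon$ of its prior.

### 4.2 A Fraction of the Value at the Same Budget

Suppose now that the budget cannot be increased. Define
$$\rho_\varepsilon=\min\Big\{\frac r{2r-1},\;\frac{r+1}{r+2}\Big\},\qquad \kappa=\rho_\varepsilon\,\frac{r-1}{r},\qquad L=1-\kappa,$$
and consider the curve
$$c_s(\tau)=\operatorname{clip}\big(\tau+\kappa q_s;\;1-r(L-\tau),\;r\tau\big),\qquad 0\le\tau\le L. \tag{4}$$

**Theorem 2 (Approximation at the Same Budget).** For every instance and every $\varepsilon>0$, the curve (4) is a path. Its mechanism is $\varepsilon$-private and $(\rho_\varepsilon,\varepsilon)$-universal.

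The constant $\rho_\varepsilon$ always exceeds $1/2$. It tends to $2/3$ as $\varepsilon\downarrow0$ and to $1/2$ as $\varepsilon\to\infty$. Since (4) does not involve $\pi$, the guarantee holds simultaneously for users with different priors on the secret.

### 4.3 Matching Lower Bounds

Neither constant can be improved, at any privacy level.

**Theorem 3 (Optimality of Both Constants).** Fix $\varepsilon>0$.

1. For every $\varepsilon'<2\varepsilon$, there is an instance with $M=3$ in which no $\varepsilon'$-private mechanism is $(1,\varepsilon)$-universal.
2. For every $\rho>\rho_\varepsilon$, there is an instance with $M=3$ in which no $\varepsilon$-private mechanism is $(\rho,\varepsilon)$-universal.

Universality costs nothing for $M=2$ (Wang et al., 2024). Theorems 1–3 show that its worst-case cost is the same for every $M\ge3$.

**Remark 1.** Theorem 1 needs a binary state. With three states, no finite budget suffices; see Appendix B.1.

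## 5 Algorithms

### 5.1 Computing the Dominating Mechanism

The mechanism of Theorem 2 is given directly by (4). For Theorem 1, the infimum in (2) is attained on the finite set
$$\mathcal B=\big(\{a_0\}\cup\{q_s,\;q_s/r:s\in[M]\}\big)\cap(0,a_0],$$
as shown in Appendix C.2. Hence $\Gamma$ is the lower envelope of at most $2M+1$ lines.

> **Algorithm 1: Dominating mechanism**
>
> **Input:** $\pi$, $q$, $r$ and the realized pair $(S,Y)$.
>
> 1. Sort the $q_s$ and merge ties. Use prefix sums to compute $\sigma(a)$ and $\mathrm{FP}(a)$ for $a\in\mathcal B$.
> 2. Build the lower envelope $\Gamma$ and obtain $y$ from (2).
> 3. Repeat for $1-q$ to obtain $y'$, and form $x$ by (3).
> 4. Draw $U$ and locate it among the cut points of $\mathbf 0\to x\to\mathbf 1$ in coordinate $S$.
>
> **Output:** The index of the interval containing $U$.

The algorithm uses $O(M\log M)$ arithmetic operations and comparisons.

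### 5.2 Computing the Exact Optimum for a Given Utility

When the utility is known, the value $\mathrm{OPT}_\varepsilon(u)$ can be attained exactly. For each triple $0\le i\le j\le k\le M$, define
$$z^{ijk}_s=\begin{cases}1,&i<s\le k,\\ r,&\text{otherwise,}\end{cases}\qquad n_{ijk}=\langle z^{ijk}\rangle,\qquad p_{ijk}=\frac1{n_{ijk}}\sum_{s>j}\pi_sz^{ijk}_s .$$
The triple describes a signal whose likelihoods are proportional to $z^{ijk}$. Secrets $s\le j$ send it only when $Y=0$, and secrets $s>j$ only when $Y=1$. Its posterior is $p_{ijk}$. Consider the linear program
$$\begin{aligned}\max_{w\ge0}\quad&\sum_{i\le j\le k}w_{ijk}\,n_{ijk}\,u(p_{ijk})-u(\mu)\\ \text{s.t.}\quad&\sum_{(i,j,k):\,j<s}w_{ijk}z^{ijk}_s=q_s,\qquad\sum_{(i,j,k):\,j\ge s}w_{ijk}z^{ijk}_s=1-q_s\qquad(s\in[M]).\end{aligned} \tag{5}$$

**Theorem 4 (Exact Optimum).** For every utility $u$, the value of (5) is $\mathrm{OPT}_\varepsilon(u)$. An optimal basic solution gives an optimal $\varepsilon$-private mechanism with at most $2M$ signals, through
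$$P\big(T=(i,j,k),\;Y=\mathbb 1[s>j]\;\big|\;S=s\big)=w_{ijk}z^{ijk}_s .$$

The program has $\binom{M+3}{3}$ variables and $2M$ equations. If $\pi,q,r$ are rational and $u$ maps rationals to rationals in polynomial time, it yields an exact optimum in polynomial time.

**Remark 2.** Every feasible $w$ satisfies $\sum w_{ijk}n_{ijk}=1$. Evaluating $u$ within $\delta$ therefore gives an exactly private mechanism within $2\delta$ of optimal. For mutual information, the running time is polynomial in the input length and $\log(1/\delta)$.

**Remark 3.** For a decision problem with an explicit finite list of actions, the standard program with one signal per action already suffices. Theorem 4 covers arbitrary convex utilities, with a list of candidate signals that does not depend on $u$.

## 6 A Worked Example

Let $r=2$ and $q=(1/6,1/3,2/3)$, with a uniform prior. Then $\sigma_0=4/9$, and $\Gamma$ takes the values $4/45$, $2/9$, $4/9$ at $m_1,m_2,m_3$. The flipped instance gives $y'=1-q$, so $x=y=(4/15,2/5,2/3)$. Table 2 shows the resulting mechanism.

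| $t$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $P(T=t\mid S=1)$ | 1/6 | 1/18 | 2/45 | 11/15 |
| $P(T=t\mid S=2)$ | 1/4 | 1/12 | 1/15 | 3/5 |
| $P(T=t\mid S=3)$ | 5/12 | 5/36 | 1/9 | 1/3 |
| Posterior $p_t$ | 1 | 4/5 | 1/2 | 0 |

*Table 2: The mechanism of Algorithm 1 on the example.*

This mechanism dominates all mechanisms whose likelihood ratios are at most $2$. Its own largest ratio is $5/2$, whereas revealing $Y$ would have ratio $4$.

## 7 Conclusion

We have found the exact worst-case cost of serving all users with one inferentially private release of a binary state. It is a factor $2$ in the privacy budget or, alternatively, a factor $\rho_\varepsilon$ in the value of information. Explicit mechanisms attain both bounds for any number of secret values. When the utility is known, one polynomial-size linear program gives the exact optimum.

# Appendix

## A Related Work

Kairouz et al. (2016) showed that optimal locally private mechanisms can be built from likelihood vectors proportional to elements of $\{1,r\}^M$, which gives an exponential-size linear program. Enumeration of extreme points is also used for privacy with respect to a latent secret (Lopuhaä-Zwakenberg, 2020) and for perfect privacy (Rassouli et al., 2019). Strack and Yang (2024) characterize the signals that are independent of a secret. Xu and Zhao (2025) describe undominated signals under more general privacy constraints.

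The closest work is Wang et al. (2024), whose model we adopt. Their geometric characterization already exhibits the features of the signals in (5): extreme likelihood ratios, a state determined by the secret and the signal, and a monotone arrangement of the secrets. Theorem 4 replaces their exponential enumeration by one program over individual signals, and our proof does not rely on their characterization. We know of no earlier bounds of the kind in Theorems 1–3 for $M\ge3$ and $\varepsilon>0$.

## B Extensions

Here the state takes values in $[d]$. Posteriors lie in the probability simplex, and utilities are continuous convex functions on it.

### B.1 Dominance Fails with Three States

**Proposition 1.** There is an instance with $d=3$ and $M=2$ in which no mechanism with a finite privacy budget dominates all signals independent of $S$.

*Proof.* Let $S\in\{1,2\}$, and let $Y$ be uniform on $\{S,S+1\}$ given $S$. Both $\mathbb 1[Y=2]$ and $Y-S$ are independent of $S$. The first distinguishes state $2$ perfectly from the other states. The second distinguishes state $1$ perfectly from state $3$.

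If $T$ dominates both, each can be obtained from $T$ by post-processing. The three conditional laws of $T$ given $Y$ therefore have pairwise disjoint supports. A signal sent when $Y=1$ then has positive probability under $S=1$ and probability zero under $S=2$. ∎

### B.2 Exact Optimization with More States

**Theorem 5.** Suppose that the instance and $r$ are rational, and that $u$ maps rational points to rationals in polynomial time. For every fixed $d$, an optimal $\varepsilon$-private mechanism can be computed in polynomial time. If $d$ and $r$ are part of the input, computing $\mathrm{OPT}_\varepsilon(u)$ is NP-hard, even for quadratic $u$.

We use two published facts.

- In fixed dimension, the vertices of a Minkowski sum of rational polytopes, each given by a list of points, can be listed in polynomial time together with their decompositions into summands (Gritzmann and Sturmfels, 1993).
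- Consider a feasible, bounded program $\max\{c^\top w:Aw=b,\ w\ge0\}$ whose columns and costs have polynomial encoding length. Suppose that, given $\lambda$, one can find in polynomial time a column $j$ with $c_j>\lambda^\top A_j$ or report that none exists. Then an optimal solution can be found in polynomial time (Grötschel et al., 1988, Chapter 6).

*Proof.* Let $\bar u(v)=\|v\|_1\,u(v/\|v\|_1)$ for nonzero $v\ge0$. This function is convex and positively homogeneous. A *column* is a pair $(z,y)\in\{1,r\}^M\times[d]^M$, and its value is $\bar u(\sum_s\pi_sz_se_{y_s})$, where $e_1,\dots,e_d$ is the standard basis. Nonnegative weights satisfying
$$\sum_{(z,y)}w_{z,y}\,z_s\,\mathbb 1[y_s=l]=P(Y=l\mid S=s)\qquad(s\in[M],\ l\in[d])$$
define an $\varepsilon$-private mechanism. Its expected utility is the weighted sum of the column values.

Conversely, take a signal $t$ of an $\varepsilon$-private mechanism, with $\ell=\min_sP(T=t\mid S=s)>0$. As in Kairouz et al. (2016), its likelihood vector equals $\ell\,\mathbb Ez$ for a random $z\in\{1,r\}^M$. Independently, draw each $y_s$ from $P(Y=\cdot\mid T=t,S=s)$. This splits $t$ into columns, and by Jensen's inequality the expected utility does not decrease. The program over all columns is therefore exact.

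Given prices $\lambda_{s,l}$, we must maximize $\bar u(\sum_s\pi_sz_se_{y_s})-\sum_sz_s\lambda_{s,y_s}$ over columns. This is a convex maximization in fixed dimension, as in Onn and Rothblum (2004). It takes place on the Minkowski sum of the $M$ polytopes
$$\operatorname{conv}\big\{z\,(\pi_se_l,\;\lambda_{s,l}):z\in\{1,r\},\ l\in[d]\big\}\subset\mathbb R^{d+1}.$$
The maximum is attained at a vertex, and every vertex comes from a column. The two facts now prove the first claim.

For hardness, take a graph on $M\ge2$ vertices with maximum cut size $K$. Let $Y=S$ be a uniform vertex, and let $u(p)=\sum_{\{i,j\}\text{ edge}}(p_i-p_j)^2$, which vanishes at the prior. Only columns with $y_s=s$ for all $s$ can have positive weight. The posterior of such a column has utility
$$(r-1)^2\operatorname{cut}(\{s:z_s=r\})\big/\|z\|_1^2 .$$
The two columns given by a maximum cut and its complement, each with weight $1/(r+1)$, form a mechanism. Since $M\le\|z\|_1\le rM$,
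$$K/r^2\le M^2\,\mathrm{OPT}_\varepsilon(u)/(r-1)^2\le K.$$
For $r=1+M^{-3}$ we have $K-K/r^2<1$, so the optimum determines $K$. ∎

## C Proofs

### C.1 Proofs of Lemmas 1–3

*Lemma 1.* The expression in braces in (1) equals $\mathbb E[D(p_T-\theta)]$, which is maximized by $D=\mathbb 1[p_T>\theta]$.

For the second claim, replace $u$ by its piecewise linear interpolant at $0$, $1$, $\mu$ and all posteriors of $T$ and $T'$. Neither value changes. The interpolant is an affine function plus a nonnegative combination of functions $(p-\theta)_+$. Affine functions have value zero because $\mathbb Ep_T=\mu$, so the claim follows by summation. ∎

*Lemma 2.* The rates of a clipped test lie in $[a,b(a)]$. It is private because $b(a)\le ra$ and $1-a\le r(1-b(a))$.

Now let $D$ be based on an $\varepsilon$-private signal, with rates $c$, and put $a=\min_sc_s$. Post-processing preserves privacy, so $c_s\le ra$ and $1-a\le r(1-c_s)$. Hence $a\le c_s\le b(a)$. Given $S=s$, the true positive mass is at most $\min\{q_s,b(a)\}$ and the false positive mass is at least $(a-q_s)_+$. Average over $s$. ∎

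*Lemma 3.* The first claim holds because $U$ is uniform given $S$. The test $\mathbb 1[T\le t]$ has masses $\operatorname{tp}(c^t)$ and $\operatorname{fp}(c^t)$. Between $c^{t-1}$ and $c^t$, each coordinate stays on one side of $q_s$, so $\operatorname{tp}$ and $\operatorname{fp}$ are affine there. For the point $(1-\lambda)c^{t-1}+\lambda c^t$, accept when $T<t$, and accept with probability $\lambda$ when $T=t$. ∎

### C.2 Helper Lemmas

The first lemma is the main step toward Theorem 1.

**Lemma 4.** The vector $y$ in (2) satisfies:

- (a) $\max\{q_s,\sigma_0/r\}\le y_s\le\max\{q_s,b_0\}$ for every $s$;
- (b) $\langle y\rangle=\mu+\mathrm{FP}(a_0)$;
- (c) $\operatorname{fp}\big(\tfrac{\sigma(a)}{\sigma_0}\,y\big)\le\mathrm{FP}(a)$ for every $a\in[0,a_0]$.

*Proof.* On $(0,a_0]$ we have $\sigma(a)=\langle\operatorname{clip}(q;a,ra)\rangle$. Consequently,
$$a\le\sigma(a)\le ra,\qquad \sigma\text{ is nondecreasing},\qquad \sigma(a)/a=\langle\operatorname{clip}(q/a;1,r)\rangle\text{ is nonincreasing}. \tag{6}$$

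**Step 1: Locating the minimizer.** For $m\ge0$, let $f_m(a)=(m+\mathrm{FP}(a))/\sigma(a)$. This function is continuous on $(0,a_0]$. For $a\notin\mathcal B$, the quantities
$$A=\sum_{q_s<a}\pi_s,\qquad B=\sum_{q_s>ra}\pi_s,\qquad m^-=\sum_{q_s<a}\pi_sq_s,\qquad C=\sum_{a<q_s<ra}\pi_sq_s$$
are locally constant. They give $\mathrm{FP}(a)=aA-m^-$ and $\sigma(a)=a(A+rB)+C$, so
$$\sigma(a)^2f_m'(a)=AC-(m-m^-)(A+rB). \tag{7}$$
Thus $f_m$ is monotone between consecutive points of $\mathcal B$. Below $\min\mathcal B$ we have $C=m^-=0$, so $f_m$ is nonincreasing there. The infimum in (2) is therefore attained on $\mathcal B$, as used in Algorithm 1.

Now let $m\in[m_{k-1},m_k]$.

- If $a>q_k$, then $m^-\ge m_k\ge m$, and (7) is nonnegative.
- If $ra<q_k$, then $m^-+C\le m_{k-1}\le m$, and (7) is at most $AC-C(A+rB)\le0$.

When $q_k>0$, it follows that $f_m$ has a minimizer in $[a_k^-,a_k^+]$, where
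$$a_k^-=\min\{q_k/r,\,a_0\},\qquad a_k^+=\min\{q_k,\,a_0\}.$$

**Step 2: Part (a).** Suppose that $q_k>0$. Then $y_k/q_k$ is the difference quotient of $\Gamma$ over $[m_{k-1},m_k]$. This includes $k=1$, because $\Gamma(0)=0$ when $q_1>0$. By Step 1, on this interval $\Gamma$ is a minimum of affine functions with slopes $\sigma_0/\sigma(a)$, $a\in[a_k^-,a_k^+]$. Hence
$$\frac{\sigma_0q_k}{\sigma(a_k^+)}\le y_k\le\frac{\sigma_0q_k}{\sigma(a_k^-)}.$$
By (6), $\sigma(a_k^+)\le\min\{\sigma_0,rq_k\}$, which proves the lower bound in (a).

If $q_k\ge b_0$, then $a_k^-=a_0$ and $y_k\le q_k$. Otherwise $q_k=ra_k^-$, and the monotonicity of $\sigma(a)/a$ gives
$$y_k\le r\sigma_0\,\frac{a_k^-}{\sigma(a_k^-)}\le r\sigma_0\,\frac{a_0}{\sigma_0}=b_0.$$

The remaining case is $k=1$ with $q_1=0$. Here $m_1=0$, and $f_0$ is nondecreasing by Step 1. For $a<\min\mathcal B$, we have $\mathrm{FP}(a)=\pi_1a$ and $\sigma(a)/a$ is constant. Thus $y_1=\sigma_0a/\sigma(a)$ for any such $a$. By (6), this lies in $[\sigma_0/r,a_0]$.

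**Step 3: Part (b).** The sum $\langle y\rangle$ telescopes to $\Gamma(\mu)$. Moreover,
$$f_\mu(a)=1+\frac{\mu-\mathrm{TP}(a)}{\sigma(a)}$$
is nonincreasing, because its numerator is nonnegative and nonincreasing. Therefore $\Gamma(\mu)=\sigma_0f_\mu(a_0)=\mu+\mathrm{FP}(a_0)$.

**Step 4: Part (c).** The case $a=0$ is immediate. Let $a>0$ and $\lambda=\sigma(a)/\sigma_0$. Since $\Gamma$ is concave, $y_s/q_s$ is nonincreasing over the indices with $q_s>0$. The set $\{s:\lambda y_s\ge q_s\}$, which contains $1$ if $q_1=0$, is therefore empty or of the form $\{1,\dots,k\}$. In the first case $\operatorname{fp}(\lambda y)=0$. In the second,
$$\operatorname{fp}(\lambda y)=\lambda\Gamma(m_k)-m_k\le\sigma(a)f_{m_k}(a)-m_k=\mathrm{FP}(a).\qquad\blacksquare$$

The second lemma is used for the lower bounds.

**Lemma 5.**

- (a) Suppose that all posteriors of $T$ and $T'$ are at most $p^*\in(\mu,1]$, and that $V_\theta(T)\ge\rho V_\theta(T')$ for all $\theta$. Then $P(p_T=p^*)\ge\rho P(p_{T'}=p^*)$.
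- (b) Suppose that $M=3$, $q_1=0$ and $T$ is $\varepsilon$-private. Then all posteriors are at most
$$p^*=\frac{r(1-\pi_1)}{\pi_1+r(1-\pi_1)}>\mu.$$
The event $\{p_T=p^*\}$ has conditional probabilities $(\beta,r\beta,r\beta)$ given the three secrets, for some $\beta\ge0$.

The corresponding statements for the smallest posterior follow by replacing $Y$ with $1-Y$.

*Proof.* (a) For $\theta$ just below $p^*$, we have $V_\theta(T)=(p^*-\theta)P(p_T=p^*)$, and likewise for $T'$.

(b) Let a signal $t$ have likelihoods $(\ell_1,\ell_2,\ell_3)$. Then $P(T=t,Y=0)\ge\pi_1\ell_1$, while
$$P(T=t,Y=1)\le\pi_2\ell_2+\pi_3\ell_3\le r(1-\pi_1)\ell_1.$$
So $p_t\le p^*$, and equality requires $\ell_2=\ell_3=r\ell_1$. Finally, $\mu\le1-\pi_1<p^*$. ∎

### C.3 Proof of Theorem 1

Write $\mathrm{FN}(a)=\mu-\mathrm{TP}(a)=\langle(q-b(a))_+\rangle$. For $a\in[a_0,1]$, the parameter $a'=1-b(a)$ lies in $[0,a_0]$ and satisfies $b(a')=1-a$. In the flipped instance, the clipped test with parameter $a'$ has selection rate $1-\sigma(a)$ and false positive mass $\mathrm{FN}(a)$. Applying Lemma 4 to that instance gives
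$$\max\Big\{1-q_s,\frac{1-\sigma_0}r\Big\}\le y'_s\le\max\{1-q_s,b_0\},\qquad \langle y'\rangle=1-\mu+\mathrm{FN}(a_0), \tag{8}$$
$$\Big\langle\Big(\frac{1-\sigma(a)}{1-\sigma_0}\,y'-(1-q)\Big)_+\Big\rangle\le\mathrm{FN}(a)\qquad(a_0\le a\le1). \tag{9}$$
Since $x=y-(y'-(1-q))$ and $1-x=y'-(y-q)$, we obtain
$$x\le y,\qquad 1-x\le y',\qquad \langle x\rangle=\mu+\mathrm{FP}(a_0)-\mathrm{FN}(a_0)=\sigma_0. \tag{10}$$

**Privacy.** If $y'_s=1-q_s$, then $x_s=y_s\ge\sigma_0/r$. Otherwise (8) forces $y'_s\le b_0$, and then
$$x_s\ge1-y'_s\ge a_0\ge\sigma_0/r.$$
Exchanging the roles of the two instances gives $1-x_s\ge(1-\sigma_0)/r$. In particular, $x\in(0,1)^M$.

The inequality $\sigma_0\ge a_0$ is equivalent to $1-(1-\sigma_0)/r\le r\sigma_0$, so $x_s\le r\sigma_0$. Similarly, $1-\sigma_0\ge a_0$ gives $1-x_s\le r(1-\sigma_0)$. Hence
$$\frac{x_s}{\sigma_0}\in[1/r,r],\qquad\frac{1-x_s}{1-\sigma_0}\in[1/r,r].$$
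By Lemma 3, the likelihood vector of each signal is a multiple of $x$ or of $1-x$. Since $\langle x\rangle=\sigma_0$, the ratio $P(T=t\mid S=s)/P(T=t)$ is one of the two ratios above. The mechanism is therefore $\varepsilon$-information-private. Its two segments are cut at most $M$ times, so it has at most $M+2$ signals.

**Dominance.** By Lemmas 1–3, it suffices to find, for each $a$, a point $c$ on the path with $\operatorname{tp}(c)\ge\mathrm{TP}(a)$ and $\operatorname{fp}(c)\le\mathrm{FP}(a)$. We choose the point with $\langle c\rangle=\sigma(a)$. Because $\operatorname{tp}(c)+\operatorname{fp}(c)=\langle c\rangle$, either inequality then implies the other.

For $a\le a_0$, this point is $c=\frac{\sigma(a)}{\sigma_0}x$. The bound $x\le y$ and Lemma 4(c) give $\operatorname{fp}(c)\le\mathrm{FP}(a)$.

For $a\ge a_0$, it is given by $1-c=\frac{1-\sigma(a)}{1-\sigma_0}(1-x)$. The bound $1-x\le y'$ and (9) give
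$$\mu-\operatorname{tp}(c)=\big\langle\big((1-c)-(1-q)\big)_+\big\rangle\le\mathrm{FN}(a),$$
so $\operatorname{tp}(c)\ge\mathrm{TP}(a)$. ∎

### C.4 Proof of Theorem 2

Write $\rho=\rho_\varepsilon$. The two bounds that define it are equivalent, respectively, to
$$\kappa\le1-\rho\qquad\text{and}\qquad\frac\rho{r+1}\le1-\rho. \tag{11}$$

**Privacy.** We have $rL-1=(r-1)(1-\rho)\ge0$, so the clipping interval in (4) is nonempty. Substitution gives $c_s(0)=0$ and $c_s(L)=1$. Every coordinate has slope $1$ or $r$ on each piece. Thus (4) is a path, and its mechanism is $\varepsilon$-private by Lemma 3.

**Thresholds $\theta\ge\mu$.** Fix $a$ and let $b=b(a)$. Then $b\le ra$ and $b-a\le(r-1)/(r+1)$. Take the point $c=c(\tau)$ at time $\tau=\rho b/r$. This time lies in $[0,L]$ because $\tau+\kappa\le\rho\le1$.

For a lower bound on $c$, note that $r\tau=\rho b$ and
$$\tau+\kappa q_s=\rho\Big(\frac br+\Big(1-\frac1r\Big)q_s\Big)\ge\rho\min\{q_s,b\}.$$
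Hence $c_s\ge\rho\min\{q_s,b\}$, and so $\operatorname{tp}(c)\ge\rho\,\mathrm{TP}(a)$.

For an upper bound, the two inequalities in (11) give
$$\tau+\kappa q_s\le\rho a+(1-\rho)q_s,\qquad 1-r(L-\tau)=\rho b-(r-1)(1-\rho)\le\rho a.$$
Hence $c_s-q_s\le\rho(a-q_s)$, and so $\operatorname{fp}(c)\le\rho\,\mathrm{FP}(a)$.

The last term of (1) vanishes when $\theta\ge\mu$. By Lemmas 2 and 3, every $\varepsilon$-private $T'$ satisfies
$$V_\theta(T)\ge\rho\max_a\big\{(1-\theta)\mathrm{TP}(a)-\theta\,\mathrm{FP}(a)\big\}\ge\rho V_\theta(T').$$

**Thresholds $\theta<\mu$.** Since $L+\kappa=1$,
$$1-c_s(L-\tau)=\operatorname{clip}\big(\tau+\kappa(1-q_s);\;1-r(L-\tau),\;r\tau\big).$$
Up to relabeling its signals, the mechanism is therefore also the one that (4) assigns to the flipped instance. The functions $(p-\theta)_+$ and $(\theta-p)_+$ differ by an affine function. So $V_\theta$ equals $V_{1-\theta}$ in the flipped instance, where $1-\theta>1-\mu$ and the previous case applies.

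Lemma 1 extends the bound to all utilities. ∎

### C.5 Proof of Theorem 3

**Part 1.** Take $q=(a_0/r,\,a_0,\,b_0)$, so that $q_3=rq_2=r^2q_1$, and take $\pi=(\eta,1-2\eta,\eta)$ with $\eta>0$ small. Suppose that $T$ is $\varepsilon'$-private and $(1,\varepsilon)$-universal, and let $R=e^{\varepsilon'}$.

The clipped test with window $[q_1,q_2]$ has no false positives. The one with window $[q_2,q_3]$ has no false negatives. Lemma 5(a) and its flipped version give
$$P(p_T=1)\ge\mu-\eta(q_3-q_2),\qquad P(p_T=0)\ge1-\mu-\eta(q_2-q_1).$$
Thus $P(0<p_T<1)\le\eta$, and privacy gives $P(0<p_T<1\mid S=3)\le R\eta$.

Almost surely, $p_T=1$ implies $Y=1$, and $Y=1$ implies $p_T>0$. Therefore
$$r^2q_1=q_3\le P(p_T=1\mid S=3)+R\eta\le R\,P(p_T=1\mid S=1)+R\eta\le R(q_1+\eta).$$
Since $R<r^2$, this fails for small $\eta$.

**Part 2.** We give one instance for each term of $\rho_\varepsilon$. In both, let $T$ be $\varepsilon$-private and $(\rho,\varepsilon)$-universal, and let $p^*$ and $\beta$ be as in Lemma 5(b).

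*Case 1: The bound $(r+1)/(r+2)$.* Take $q=(0,b_0,1)$ and the uniform prior. The clipped test with $a=a_0$ accepts at rates $(a_0,ra_0,ra_0)$, and acceptance has posterior $p^*$. Lemma 5 gives $\beta\ge\rho a_0$.

By the flipped lemma, the event that $p_T$ equals the corresponding lower bound $p_*<\mu$ has rates $(r\beta',r\beta',\beta')$. The clipped test with $a=b_0$ rejects at rates $(a_0,a_0,a_0/r)$, and rejection has posterior $p_*$. Hence $\beta'\ge\rho a_0/r$.

Apply privacy to the event $\{p_*<p_T<p^*\}$ and the secrets $1$ and $2$:
$$1-\beta-r\beta'\le r(1-r\beta-r\beta').$$
Rearranging and dividing by $r-1$ gives $(r+1)\beta+r\beta'\le1$. Thus $\rho(1+a_0)\le1$, that is, $\rho\le(r+1)/(r+2)$.

*Case 2: The bound $r/(2r-1)$.* Take $q=(0,a_0,1)$ and $\pi=(\eta^3,\,\eta,\,1-\eta-\eta^3)$. The clipped test with $a=a_0/r$ accepts at rates $(a_0/r,a_0,a_0)$, and acceptance has posterior $p^*$. Lemma 5 gives $\beta\ge\rho a_0/r$.

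Let $\theta=1/(1+\eta^2)$. Since $1-\mu\ge\eta b_0$ and $1-p^*\le\eta^3$, we have $\mu<\theta<p^*$ for small $\eta$. Let $D=\mathbb 1[p_T>\theta]$, with rates $c$. By (1),
$$0\le\frac{V_\theta(T)}{1-\theta}=P(D=1,Y=1)-\eta^{-2}P(D=1,Y=0)\le c_3+\eta. \tag{12}$$
The first inequality gives $\eta(c_2-a_0)\le P(D=1,Y=0)\le\eta^2$, so $c_2\le a_0+\eta$.

Privacy on the event $\{\theta<p_T<p^*\}$ gives $c_3-r\beta\le r(c_2-r\beta)$. Hence
$$c_3\le rc_2-r(r-1)\beta\le ra_0-(r-1)\rho a_0+r\eta. \tag{13}$$

The clipped test with $a=a_0$ has true positive mass at least $\pi_3b_0$ and false positive mass $\eta^3a_0$. Its value is therefore at least $(1-\theta)(\pi_3b_0-\eta)$. Universality, (12) and (13) imply
$$\rho(\pi_3ra_0-\eta)\le ra_0-(r-1)\rho a_0+(r+1)\eta.$$
If $\rho>r/(2r-1)$, this fails for small $\eta$. ∎

### C.6 Proof of Theorem 4

A feasible $w$ defines the stated mechanism, because the equations in (5) prescribe the correct law of $Y$ given $S$. The mechanism is $\varepsilon$-private, and its value is the objective of (5). The feasible set is bounded, and a basic solution has at most $2M$ nonzero entries. It remains to show that every $\varepsilon$-private $T$ is matched by a feasible $w$.

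**Step 1: Separating the secrets.** Drop signals of probability zero, merge those with equal posteriors, and order the rest so that $p_1>\dots>p_N$. We may assume that $u$ is piecewise linear, by interpolating it at $0$, $1$, $\mu$, all $p_t$ and all $p_{ijk}$.

Choose a supporting line $p\mapsto p\,u_1(t)+(1-p)\,u_0(t)$ of $u$ at each $p_t$. Line $t$ minus line $t+1$ is nonnegative at $p_t$ and nonpositive at $p_{t+1}$. It is therefore nonnegative at $1$ and nonpositive at $0$. So $u_1$ is nonincreasing in $t$ and $u_0$ is nondecreasing.

Let $\ell_t=\min_sP(T=t\mid S=s)>0$. In this proof, let $L=\sum_t\ell_t$, which lies in $[1/r,1]$. Divide $[0,L]$ into consecutive intervals of lengths $\ell_t$, and regard $u_0,u_1$ as step functions on it. For a fixed secret $s$, let $g_y=P(T=t,Y=y\mid S=s)/\ell_t$ on interval $t$. Then
$$g_0,g_1\ge0,\qquad1\le g_0+g_1\le r,\qquad\int g_1=q_s,\qquad\int g_0=1-q_s.$$
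Call $\int(g_1u_1+g_0u_0)$ the *payoff* of secret $s$. The $\pi$-average of the payoffs is $\mathbb E\,u(p_T)$. We improve each payoff separately, keeping $L$, $u_0$ and $u_1$ fixed.

**Step 2: A normal form for one secret.** Let $G_y(\tau)=\int_0^\tau g_y$ and $c=G_0+G_1$. By summation by parts, the payoff cannot decrease if $G_1$ is raised or $G_0$ is lowered pointwise, with the endpoint values fixed.

Define $\zeta$ by $c(\zeta)=q_s$, and put $h=q_s-\zeta$. The function $c(\tau)-\tau$ is nondecreasing from $0$ to $1-L$, so $0\le h\le1-L$. Also, $1-r(L-\tau)\le c(\tau)\le r\tau$. Set
$$c^h(\tau)=\operatorname{clip}\big(\tau+h;\;1-r(L-\tau),\;r\tau\big).$$
This function increases from $0$ to $1$. It satisfies $c^h\ge c$ on $[0,\zeta]$, $c^h(\zeta)=q_s$, and $c^h\le c$ on $[\zeta,L]$. Consequently,
$$G_1\le\min\{c,q_s\}\le\min\{c^h,q_s\},\qquad G_0\ge(c-q_s)_+\ge(c^h-q_s)_+ .$$
We may thus replace $G_1$ by $\min\{c^h,q_s\}$ and $G_0$ by $(c^h-q_s)_+$.

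Put $\alpha=h/(r-1)$ and $\omega=(rL-1)/(r-1)$. The slope of $c^h$ is $1$ on $(\alpha,\alpha+\omega)$ and $r$ elsewhere. The pair $(h,\zeta)$ belongs to the polygon
$$\mathcal P=\Big\{(h,\zeta):\ 0\le h\le1-L,\quad\frac h{r-1}\le\zeta\le\frac h{r-1}+\omega\Big\}.$$
Conversely, every point of $\mathcal P$ with $h+\zeta=q_s$ defines admissible $g_0,g_1$ in this way. Its payoff is $\Phi(h)+\Psi(\zeta)$, where
$$\Phi(h)=(r-1)\Big[\int_0^{\alpha}u_1+\int_{\alpha+\omega}^Lu_0\Big],\qquad\Psi(\zeta)=\int_0^\zeta u_1+\int_\zeta^Lu_0 .$$
Both functions are concave, by the monotonicity of $u_0$ and $u_1$. None of $\mathcal P$, $\Phi$ and $\Psi$ depends on $s$.

**Step 3: Ordering the secrets.** For each $s$, let $(h_s,\zeta_s)$ maximize $\Phi(h)+\Psi(\zeta)$ on $\mathcal P\cap\{h+\zeta=q_s\}$, choosing the smallest $\zeta$ among maximizers. We claim that both coordinates are nondecreasing in $s$.

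Secrets with equal $q_s$ receive the same pair. Suppose that $q_s<q_{s'}$ and that their pairs $(h,\zeta)$ and $(h',\zeta')$ are not ordered coordinatewise. The polygon $\mathcal P$ is convex and closed under coordinatewise minima and maxima, so it contains the rectangle spanned by these pairs. There are two cases.

- Suppose $\delta=\zeta-\zeta'>0$. Then $\delta<h'-h$. The pairs $(h+\delta,\zeta')$ and $(h'-\delta,\zeta)$ are feasible for $s$ and $s'$, respectively. By concavity of $\Phi$, their total payoff is no smaller, so both are optimal. This contradicts the minimality of $\zeta$.
- Suppose $\delta=h-h'>0$. Then $\delta<\zeta'-\zeta$. The pairs $(h',\zeta+\delta)$ and $(h,\zeta'-\delta)$ are feasible for $s$ and $s'$, respectively. By concavity of $\Psi$, both are optimal. This contradicts the minimality of $\zeta'$.

**Step 4: Reading off the weights.** Write $\alpha_s=h_s/(r-1)$. The three sequences $\alpha_s\le\zeta_s\le\alpha_s+\omega$ are nondecreasing in $s$. For a time $\tau$ distinct from all their values, let
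$$i=\#\{s:\alpha_s+\omega<\tau\},\qquad j=\#\{s:\zeta_s<\tau\},\qquad k=\#\{s:\alpha_s<\tau\}.$$
Then $i\le j\le k$. At time $\tau$, secret $s$ has total density $z^{ijk}_s$. All of it lies in $g_1$ if $s>j$ and in $g_0$ otherwise.

Let $w_{ijk}$ be the total length of the times with triple $(i,j,k)$. These weights satisfy the equations in (5). At such a time, the $\pi$-average of $g_1u_1+g_0u_0$ is
$$n_{ijk}\big[p_{ijk}\,u_1(\tau)+(1-p_{ijk})\,u_0(\tau)\big]\le n_{ijk}\,u(p_{ijk}),$$
because supporting lines lie below $u$. No payoff has decreased, so integrating gives
$$\mathbb E\,u(p_T)\le\sum_{i\le j\le k}w_{ijk}\,n_{ijk}\,u(p_{ijk}).\qquad\blacksquare$$

## D Limitations and Future Directions

As in Wang et al. (2024), the mechanism observes $(S,Y)$ and knows the probabilities $q_s$. We do not address estimating these probabilities from data, or observing the state only through noisy features. Theorems 1–3 determine the two endpoints of the trade-off between the privacy budget and the guaranteed fraction of value. The best fraction at a budget strictly between $\varepsilon$ and $2\varepsilon$ remains open.
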